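# Distribution-Free Metalearning from Noisy Labels as a Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metalearning extracts a shared representation from many small tasks. Known guarantees with a bounded number of examples per task either assume noiseless labels or restrict the input distributions. We remove both assumptions for regression with linear heads. We construct a zero-sum game between representations in which the label noise cancels exactly, whatever the inputs. Given a class $\Phi$ of $r$-dimensional representations and $T$ tasks with $m\ge 2r+1$ examples each, its empirical equilibrium has excess risk

$$O\!\left(\frac rm\Big(\frac{\log|\Phi|}{T}\Big)^{\frac1{4r+2}}+\frac{\log|\Phi|}{T}\right).$$

No condition number, norm bound or task diversity parameter appears. We prove a lower bound that matches in $m$, $T$ and $|\Phi|$ simultaneously, up to a factor polynomial in $r$. For linear representations of $\mathbb R^d$, the same rate holds with $d$ in place of $\log|\Phi|$, up to further logarithmic factors.

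## 1 Introduction

We study families of regression tasks that satisfy

$$f_P(x):=\mathbb E_P[y\mid x]=\langle w_P,\varphi^*(x)\rangle. \tag{1}$$

A task $P$ is a distribution on $\mathcal X\times[-1,1]$. The representation $\varphi^*:\mathcal X\to\mathbb R^r$ is shared and belongs to a known class $\Phi$. The head $w_P$, the input distribution and the conditional law of the noise are otherwise arbitrary, and may depend on each other.

The learner receives $m$ independent examples from each of $T$ tasks, drawn independently from an environment $\mathcal Q$. It returns a representation $\psi$, which is judged by the excess risk of the best head on a new task:

$$\mathrm{err}(\psi)=\mathbb E_{P\sim\mathcal Q}\,\mathrm{err}_P(\psi),\qquad \mathrm{err}_P(\psi)=\inf_w\mathbb E_P\big(f_P(x)-\mathrm{clip}\langle w,\psi(x)\rangle\big)^2 .$$

Here clip is projection onto $[-1,1]$. The model covers several familiar problems.

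**Shared subspaces:** $\varphi(x)=Ux$ with $U\in\mathbb R^{r\times d}$. Each task may have its own covariance, which may be singular or infinite.

**Self-selected ratings:** Tasks are users, inputs are items, and the matrix of mean ratings has rank $r$. Users choose what to rate according to their tastes.

**Shared nonlinear features:** $\varphi$ is a parametric feature map, and each task trains only a last layer.

Aliakbarpour et al. (2024) ask how few examples per task permit distribution-free metalearning, and how many tasks are then required. They show that $r+2$ examples suffice for halfspace heads with noiseless labels. Their guarantees that tolerate noise need $m$ to grow as the target error shrinks.

The obstacle is that a head fitted to a few examples absorbs some noise, and different representations absorb different amounts. This bias does not average out over tasks. Least squares can therefore stay at error of order $1/m$ even as $T\to\infty$ (Section 5).

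We answer both questions for the noisy model (1), using the treatment of quotients that Gemp, Chen and McWilliams (2023) developed for generalized eigenvectors. Our contributions are:

- A game between representations whose Nash equilibria have zero excess risk.
- A learner that attains the rate in the abstract with an absolute constant.
- A lower bound showing that the exponent $1/(4r+2)$, the factor $1/m$ and the condition $m\ge2r+1$ are all optimal.

## 2 The Representation Game: Players, Strategies, and Utilities

On a nondegenerate task, the least-squares risk of $\psi$ is a quotient $\mathcal N(\psi)/\mathcal D(\psi)$. The denominator is the determinant of the second moment matrix of $\psi(x)$, and the numerator is the corresponding determinant for $(\psi(x),y)$.

Gemp et al. (2023) face a similar quotient, $v^\top Av/v^\top Bv$. They rescale its gradient by a positive scalar to obtain $(v^\top Bv)Av-(v^\top Av)Bv$, and estimate the two factors of each product on separate minibatches. The analogous expression for comparing two representations is

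$$\mathcal D(\varphi)\mathcal N(\psi)-\mathcal D(\psi)\mathcal N(\varphi). \tag{2}$$

Up to constants, Gram determinants estimate $\mathcal D$ without bias from $r$ examples and $\mathcal N$ from $r+1$ others. After averaging over tasks, (2) no longer compares two values of a loss, but it is still the payoff of a game.

Expression (2) is not enough, because the determinants can vanish or be arbitrarily large. We therefore sum its estimator over all splits of the sample, use the largest rank that the sample supports, and rescale a second time by a positive function of the inputs. Lemma 3 in Appendix A shows that the result has the following form.

There are two **players**, and their **strategies** are representations $\varphi,\psi\in\Phi$. Let $I$ index the examples of one task. For $A\subseteq I$, let

$$G_\varphi(A)=\det[\langle\varphi(x_i),\varphi(x_j)\rangle]_{i,j\in A},\qquad G_\varphi(\emptyset)=1,$$

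and put

$$Z_k(I)=\sum_{\substack{A,B\subseteq I\text{ disjoint}\\|A|+|B|=k}}G_\varphi(A)\,G_\psi(B).$$

Let $s=s(I)\le2r$ be the largest $k$ with $Z_k(I)>0$. Draw disjoint *anchor sets* $A,B$ with $|A|+|B|=s$ from the law

$$\pi_I(A,B)=G_\varphi(A)G_\psi(B)/Z_s(I).$$

Write $\mathrm{RSS}_\psi(v;J)=\min_w\sum_{i\in J}(v_i-\langle w,\psi(x_i)\rangle)^2$. The **utility** of $\varphi$ against $\psi$ is

$$u(\varphi,\psi)=\mathbb E_{(A,B)\sim\pi_I}\Big[\underbrace{\mathrm{RSS}_\psi(y;I\setminus A)}_{\text{opponent's misfit}}-\underbrace{\mathrm{RSS}_\varphi(y;I\setminus B)}_{\text{own misfit}}\Big]. \tag{3}$$

Each player thus runs least squares after the other's anchors have been removed. Clearly $u(\psi,\varphi)=-u(\varphi,\psi)$.

The two terms of (3) are quadratic forms $y^\top Q_\psi y$ and $y^\top Q_\varphi y$. Each of these symmetric matrices depends on the inputs and on both strategies. Removing anchors makes the players absorb the same amount of noise from every example.

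**Lemma 1 (Noise Cancellation).** *For all inputs, $Q_\varphi$ and $Q_\psi$ have the same diagonal. Each satisfies $0\preceq Q\preceq \mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-Q)\le2r$. If $\varphi=\varphi^*$ and $\mu=(f_P(x_i))_{i\in I}$, then $Q_\varphi\mu=0$ and*

$$\mathbb E[u(\varphi^*,\psi)\mid P,\text{inputs}]=t(\psi):=\mu^\top Q_\psi\mu\ \ge0 .$$

So the true representation never loses in expectation. The next result shows that it wins by a definite margin against any representation with positive error. Both are proved in Appendix B.

**Proposition 1 (Utility Margin).** *Let $m\ge2r+1$. For every $\psi:\mathcal X\to\mathbb R^r$,*

$$\mathrm{err}(\psi)\le\frac{64}{m}\,\mathbb E\min\{t(\psi),m\}+\frac{144\,r}{m}\Big(2\,\mathbb E\min\{t(\psi),1\}\Big)^{\frac1{2r+1}},$$

*where the expectations are over a task and its $m$ inputs.*

**Definition 1 (Representation Game).** The representation game is the symmetric zero-sum game on $\Phi$ with payoff $\mathbb E\,u(\varphi,\psi)$.

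**Theorem 1 (Nash Property).** *If $m\ge2r+1$, then $(\varphi^*,\varphi^*)$ is a Nash equilibrium, and every strategy in a pure equilibrium has zero error.*

*Proof.* By Lemma 1, $\varphi^*$ guarantees a nonnegative payoff. Hence it forms an equilibrium with itself, and the value is zero. An equilibrium strategy $\psi$ must also secure zero against $\varphi^*$, so $\mathbb E\,t(\psi)=0$. Now apply Proposition 1. ∎

## 3 Algorithm: Unbiased Payoffs and the Empirical Equilibrium

The learner plays a maximin strategy of the empirical game.

> **Algorithm 1.**
> 1. For each task $j\le T$ and pair $\varphi,\psi\in\Phi$, evaluate (3) to obtain $u_j(\varphi,\psi)$.
> 2. Set $U=\sum_j u_j$.
> 3. Return $\hat\varphi$ that maximizes $\inf_{\psi\in\Phi}U(\varphi,\psi)$ to within an additive error of 1.

**Theorem 2 (Distribution-Free Convergence).** *Let $\Phi$ be finite, $m\ge2r+1$ and $L=\log(5|\Phi|/\delta)$. For every environment satisfying (1), with probability at least $1-\delta$,*

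$$\mathrm{err}(\hat\varphi)\le C\left[\frac rm\Big(\frac LT\Big)^{\frac1{4r+2}}+\frac LT\right].$$

Throughout, $C$ denotes an absolute constant. The algorithm does not use $\delta$, so integrating over $\delta$ gives the same bound in expectation with $L=\log(5|\Phi|)$.

**Corollary 1 (Parametric Classes).** *Let $\Phi=\{\varphi_\theta:\theta\in\mathbb R^p\}$, where each coordinate of $\varphi_\theta(x)$ is a polynomial in $\theta$ of degree at most $g$. Then Theorem 2 holds with $L=Cp\log(gmT)+\log(1/\delta)$.*

Linear representations have $p=dr$ and $g=1$. Appendix C proves both results.

**Computational Complexity.** One utility is a sum of $m^{O(r)}$ terms, and tasks can be processed in parallel. Step 3 searches over $\Phi$. As with empirical risk minimization over a general class, we make no claim that this search is efficient.

## 4 Related Work

General bounds for learning to learn begin with Baxter (2000). Those bounds, and the later ones of Maurer, Pontil and Romera-Paredes (2016), vanish only when $m$ grows.

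The closest work is Aliakbarpour et al. (2024). For noiseless halfspaces over a linear representation, they reach error $\varepsilon$ with $r+2$ examples per task and $dr^2\cdot O(\log(1/\varepsilon)/\varepsilon)^{r+2}$ tasks. Their learner tests whether a sample can be fitted exactly, a test that noise defeats. Their agnostic learner uses $\tilde O(r/\varepsilon^2)$ examples per task. Lemma 5 below adapts their idea of viewing a small sample as a random subset of a large one. Our results concern regression with a correctly specified mean, and do not resolve their agnostic classification problem.

Results for noisy linear regression restrict the inputs. Tripuraneni, Jin and Jordan (2021) and Thekumparampil et al. (2021) assume isotropy. So do Duchi et al. (2022), who allow input-dependent noise with two examples per task. Du et al. (2021) and Zhang et al. (2024) allow different covariances, but need $m\gtrsim d$. Niu et al. (2024) allow different covariances and small $m$, but place the vectors $\mathbb E_P[yx]$, in place of the regression vectors, in a common subspace. Cai, Chakraborty and Kpotufe (2026) obtain sharp subspace rates under conditions on the design and on task diversity. Theorem 3 below shows that parametric rates are impossible without restrictions of this kind.

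Several of our tools have precedents.

- The law $\pi_I$ couples two copies of volume sampling, whose relation to leverage scores and least squares was developed by Dereziński and Warmuth (2017).
- Kline, Saggio and Sølvsten (2020) use quadratic forms with zero diagonal to remove heteroskedastic bias. Their analysis requires leverages bounded away from one.
- Lemma 4 is a leave-one-out argument in the style of Forster and Warmuth (2002).
- Estimation through pairwise comparisons goes back to Le Cam and Birgé.
- The number $2r+1$ appears in the identifiability of factor models (Anderson and Rubin, 1956) and of mixtures with $r+1$ components (Vandermeulen and Scott, 2019). The exponent $1/(4r+2)$ appears in the estimation of such mixtures (Heinrich and Kahn, 2018). Our lower bound places the moment matching used for mixtures inside model (1).

## 5 Hard Instances

**Least Squares Is Inconsistent.** Take $r=1$, $m\ge2$, and one task distribution on inputs $a,b$. Input $a$ has probability $1/(2m)$ and label 1. Input $b$ has a uniformly random sign as its label. Let $\varphi^*=\mathbf 1\{x=a\}$ and $\psi=\mathbf 1\{x=b\}$, so that $\mathrm{err}(\psi)=1/(2m)$. Then

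$$\mathbb E\,\mathrm{RSS}_\psi(y;I)-\mathbb E\,\mathrm{RSS}_{\varphi^*}(y;I)=\tfrac12-\Pr(b\text{ is sampled})<0,$$

and least squares selects $\psi$ as $T\to\infty$. In our game $t(\psi)=(n_a-1)_+$, where $n_a$ counts the occurrences of $a$, so $\varphi^*$ wins.

**The Rate Is Optimal.** The next bound applies to every learner that outputs a map into $\mathbb R^r$, whether or not that map lies in $\Phi$.

**Theorem 3 (Lower Bound).** *For all $r,k\ge1$ there is a class $\Phi$ of $2^k$ linear maps $\mathbb R^{k(r+2)}\to\mathbb R^r$ with the following properties.*

1. *If $m\ge2r+1$ and $T\ge k$, then every learner has, on some environment satisfying (1),*
$$\mathbb E\,\mathrm{err}\ \ge\ (2r)^{-C}\left[\frac rm\Big(\frac kT\Big)^{\frac1{4r+2}}+\frac kT\right].$$
2. *If $m\le2r$, then for every $T$, every learner has $\mathbb E\,\mathrm{err}\ge(2r)^{-C}$ on some such environment.*

In the hard environments, a $\rho$ fraction of each task's inputs is informative, and $2r+1$ of them must occur together to reveal anything. This happens with probability about $(m\rho)^{2r+1}$. Background tasks produce the same observations with constant probability, so the signal is detectable only above the sampling error $\sqrt{k/T}$. Appendix D gives the proof. Taking $k=\lfloor d/(r+2)\rfloor$ matches Corollary 1 for linear representations, up to logarithms and a polynomial in $r$.

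## 6 Conclusion

A shared representation can be learned from a bounded number of noisy examples per task with no assumption on the inputs. For fixed $r$ and $m\ge2r+1$, the worst-case number of tasks needed for small error $\varepsilon$ is of order

$$\log|\Phi|\cdot\max\{(m\varepsilon)^{-(4r+2)},\ \varepsilon^{-1}\}.$$

The polynomial gap in $r$ between our error bounds remains open, as does efficient computation of the equilibrium.

## Appendix A. Preliminaries: Anchors and Least Squares

Suppose the vectors $(\psi(x_i))_{i\in J}$ have rank $k$. Write their Gram matrix as $EE^\top$, where $E$ has $k$ independent columns. The leverage $\tau_i$ is the $i$th diagonal entry of the projector onto these columns, so $\sum_i\tau_i=k\le r$. Let $G_{\psi,v}$ denote the Gram determinant of the augmented vectors $(\psi(x_i),v_i)$. The Cauchy–Binet formula gives, with sums over subsets of $J$,

$$\sum_{|B|=k}G_\psi(B)=\det E^\top E,\qquad \sum_{|B|=k,\ i\notin B}G_\psi(B)=(1-\tau_i)\det E^\top E, \tag{4}$$

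$$\sum_{|W|=k+1}G_{\psi,v}(W)=\mathrm{RSS}_\psi(v;J)\,\det E^\top E . \tag{5}$$

We also use the standard leave-one-out identities. Let $\ell_i$ be the residual at $i$ of the minimum-norm least-squares fit on $J\setminus\{i\}$. If $\tau_i<1$, the fit on $J$ has residual $(1-\tau_i)\ell_i$ at $i$, and

$$\mathrm{RSS}_\psi(v;J)-\mathrm{RSS}_\psi(v;J\setminus\{i\})=(1-\tau_i)\ell_i^2. \tag{6}$$

If $\tau_i=1$, the fit on $J$ has residual zero at $i$.

**Lemma 2 (Anchor Marginals).** *Let $(A,B)\sim\pi_I$.*

1. *Given $A$, an index $i\notin A$ belongs to $B$ with probability $\tau_i$, its $\psi$-leverage in $I\setminus A$.*
2. *If the event $i\notin A\cup B$ has positive probability, conditioning on it gives the law $\pi_{I\setminus\{i\}}$.*

*Proof.* If $A$ has positive probability, the $\psi$-rank of $I\setminus A$ is at least $s-|A|$. By maximality of $s$, it equals $s-|A|$. Part 1 now follows from (4). In part 2, positive probability implies $s(I\setminus\{i\})=s(I)$, so the two laws have proportional weights on the same pairs. ∎

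**Lemma 3 (Cleared Denominators).** *Define*

$$F_k(I;v)=\sum_{\substack{A,W\subseteq I\text{ disjoint}\\|A|+|W|=k+1}}G_\varphi(A)\,G_{\psi,v}(W).$$

*With $s=s(I)$, we have $v^\top Q_\psi v=F_s(I;v)/Z_s(I)$. Moreover $F_k(I;v)=0$ for $k>s$.*

*Proof.* Fix $A$ with $G_\varphi(A)>0$. The $\psi$-rank of $I\setminus A$ is at most $s-|A|$, and appending $v$ raises it by at most one. This proves the last claim. If the rank is smaller than $s-|A|$, then $A$ contributes zero to both $F_s$ and $Z_s$. Otherwise, by (4) and (5), its contribution to $F_s$ is $\mathrm{RSS}_\psi(v;I\setminus A)$ times its contribution to $Z_s$. Sum over $A$. ∎

When $s=2r$, the sum $F_s(I;y)$ is the split-sample estimator of the first product in (2), up to a constant.

## Appendix B. The Game Is Well-Posed

**Proof of Lemma 1.** The form $v\mapsto\mathrm{RSS}_\psi(v;I\setminus A)$ is given by an orthogonal projector. Its $i$th diagonal entry is $0$ for $i\in A$ and $1-\tau_i$ otherwise. The matrix $Q_\psi$ averages these projectors, so $0\preceq Q_\psi\preceq\mathrm{Id}$. By Lemma 2,

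$$(Q_\psi)_{ii}=\Pr(i\notin A\cup B).$$

By symmetry the same holds for $Q_\varphi$. Summing over $i$ gives $\operatorname{tr}(\mathrm{Id}-Q)=s\le2r$.

If $\varphi=\varphi^*$, then $\varphi$ fits $\mu$ exactly on every subset, so $Q_\varphi\mu=0$. Given the task and inputs, the labels are independent with mean $\mu$. Since $Q_\psi-Q_\varphi$ has zero diagonal, the conditional mean of $u$ is $\mu^\top(Q_\psi-Q_\varphi)\mu=t(\psi)$. ∎

For the rest of this appendix, fix $\psi$ and a task $P$, take $\varphi=\varphi^*$, and put $\epsilon=\mathrm{err}_P(\psi)/4\le1/4$. Because $|f_P|\le1$, every head $w$ satisfies

$$\mathbb E_P\min\{(f_P(x)-\langle w,\psi(x)\rangle)^2,1\}\ge\epsilon. \tag{7}$$

For $n$ independent inputs and anchors drawn from $\pi_I$, let $R_n=\mathrm{RSS}_\psi(\mu;I\setminus A)$. Let $t_n=\mathbb E[R_n\mid\text{inputs}]$, so that $t_m=t(\psi)$. By concavity,

$$\mathbb E\min\{t_n,\kappa\}\ge\mathbb E\min\{R_n,\kappa\}\qquad\text{for all }\kappa>0. \tag{8}$$

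**Lemma 4 (Large Samples Expose Error).** *For all $n\ge1$ and $\kappa\ge1$,*

$$(n+1)\,\epsilon\,\Pr(R_n\le\kappa)\le3r+2\kappa .$$

*Proof.* Fix $n+1$ inputs indexed by $I$, and a set $A\subseteq I$. Put $J=I\setminus A$ and $R=\mathrm{RSS}_\psi(\mu;J)$. For $i\in J$, with the notation of (6) applied to $v=\mu$, define

$$h_i(A)=\mathbf 1\{\mathrm{RSS}_\psi(\mu;J\setminus\{i\})\le\kappa\}\,\min\{\ell_i^2,1\}\in[0,1].$$

We claim that $\sum_{i\in J}(1-\tau_i)^2h_i(A)\le2\kappa$. Recall that $\sum_{i\in J}(1-\tau_i)^2\ell_i^2=R$, which settles the case $R\le2\kappa$.

Suppose $R>2\kappa$. By (6), each $i$ with $h_i(A)>0$ and $\tau_i<1$ satisfies $(1-\tau_i)\ell_i^2\ge R/2$. Multiply by $1-\tau_i$ and sum over these indices. This gives $\sum(1-\tau_i)\le2$ over them, and the claim follows.

Since $1-\tau_i\le(1-\tau_i)^2+\tau_i$, we obtain

$$\sum_{i\in J}(1-\tau_i)h_i(A)\le2\kappa+r.$$

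Average over $A$ under $\pi_I$. By the two parts of Lemma 2,

$$\sum_{i\in I}\Pr(i\notin A\cup B)\,H_i\le2\kappa+r,\qquad\text{where } H_i=\mathbb E_{\pi_{I\setminus\{i\}}}h_i(A)\in[0,1].$$

As $\sum_i\Pr(i\in A\cup B)\le2r$, it follows that $\sum_iH_i\le2\kappa+3r$.

Finally, average over the inputs. In $H_i$, the anchors, the indicator and the fitted head do not depend on $x_i$. Hence (7) gives $\mathbb EH_i\ge\epsilon\Pr(R_n\le\kappa)$. ∎

**Lemma 5 (Subsampling).** *If $n\ge m\ge2r+1$, then*

$$\mathbb E\min\{t_m,1\}\ge\Big(\frac m{en}\Big)^{2r+1}\mathbb E\min\{t_n,1\}.$$

*Proof.* Fix $n$ inputs indexed by $I$, and let $I'$ be a uniformly random $m$-subset. Write $t_I,t_{I'}$ for the corresponding values of $t$, and set $s=s(I)$. We may assume $t_I>0$. Put

$$\vartheta=F_s(I';\mu)/F_s(I;\mu)\in[0,1].$$

If $s(I')=s$, then Lemma 3 and $Z_s(I')\le Z_s(I)$ give $t_{I'}\ge\vartheta t_I$. If $s(I')<s$, then $\vartheta=0$ by Lemma 3. In both cases $\min\{t_{I'},1\}\ge\vartheta\min\{t_I,1\}$.

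Every term of $F_s$ involves exactly $s+1\le2r+1$ indices. Therefore

$$\mathbb E_{I'}\vartheta=\frac{\binom m{s+1}}{\binom n{s+1}}\ge\frac{\binom m{2r+1}}{\binom n{2r+1}}\ge\Big(\frac m{en}\Big)^{2r+1}.$$

Averaging over the inputs completes the proof. ∎

**Proof of Proposition 1.** There are two cases for the task $P$.

*Case $\epsilon>12r/m$.* Apply Lemma 4 with $n=m$ and $\kappa=m\epsilon/8\in[1,m]$. It gives $\Pr(R_m\le\kappa)\le1/2$. By (8), $\mathbb E\min\{t_m,m\}\ge m\epsilon/16$.

*Case $0<\epsilon\le12r/m$.* Take $n=\lceil12r/\epsilon\rceil$, so that $m\le n\le13r/\epsilon$. Lemma 4 with $\kappa=1$ gives $\Pr(R_n\le1)\le1/2$. By (8) and Lemma 5,

$$\mathbb E\min\{t_m,1\}\ge\frac12\Big(\frac{m\epsilon}{36r}\Big)^{2r+1}.$$

Thus every task satisfies

$$\epsilon\le\frac{16}m\mathbb E\min\{t_m,m\}+\frac{36r}m\big(2\,\mathbb E\min\{t_m,1\}\big)^{\frac1{2r+1}}.$$

Multiply by four, average over $P$, and apply Jensen's inequality. ∎

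## Appendix C. Convergence

### C.1 Finite Classes

**Proof of Theorem 2.** Since $\mathrm{err}\le1$, we may assume $L\le T$. Let $t^{(j)}(\psi)$ be the value of $t(\psi)$ on task $j$, and let $\Sigma(\psi)=\sum_jt^{(j)}(\psi)$.

*Step 1: label noise.* Fix $\psi$ and condition on all tasks and inputs. Stack the labels as $y=\mu+\xi$. Let $M$ be block diagonal with one block $Q_\psi-Q_{\varphi^*}$ per task.

By Lemma 1, $M$ has zero diagonal. Each block is a difference of two positive semidefinite matrices of norm at most 1 and trace at most $2r$. Hence $\|M\|\le1$ and $\|M\|_F^2\le4rT$. Also $\|M\mu\|^2\le\Sigma(\psi)$, because $Q_{\varphi^*}\mu=0$ and $Q_\psi^2\preceq Q_\psi$. Now

$$U(\varphi^*,\psi)=\Sigma(\psi)+2\langle M\mu,\xi\rangle+\xi^\top M\xi .$$

By Hoeffding's inequality, except with probability $e^{-L}$, the middle term is at least

$$-2\sqrt{2L\,\Sigma(\psi)}\ge-\Sigma(\psi)/2-4L.$$

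The Hanson–Wright inequality (Rudelson and Vershynin, 2013) applies to independent centered coordinates bounded by 2. For a matrix with zero diagonal it gives $|\xi^\top M\xi|\le C(\|M\|_F\sqrt L+\|M\|L)$, except with probability $2e^{-L}$.

A union bound shows that, with probability at least $1-3\delta/5$,

$$U(\varphi^*,\psi)\ge\Sigma(\psi)/2-\Delta\quad\text{for all }\psi\in\Phi,\qquad \Delta=C\sqrt{rTL}. \tag{9}$$

*Step 2: tasks and inputs.* A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality, a sum of $T$ independent copies is at least $T\,\mathbb EX/2-L$, except with probability $e^{-L}$. Apply this to $X=\min\{t(\psi),\kappa\}/\kappa$. With probability at least $1-2\delta/5$,

$$\mathbb E\min\{t(\psi),\kappa\}\le\frac{2\Sigma(\psi)+2\kappa L}{T}\quad\text{for all }\psi\in\Phi,\ \kappa\in\{1,m\}. \tag{10}$$

*Step 3: equilibrium.* By (9), the strategy $\varphi^*$ guarantees payoff $-\Delta$. The output therefore guarantees $-\Delta-1$, and antisymmetry gives $U(\varphi^*,\hat\varphi)\le\Delta+1$. Using (9) again, $\Sigma(\hat\varphi)\le4\Delta+2$. Substituting (10) into Proposition 1 yields

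$$\mathrm{err}(\hat\varphi)\le\frac Cm\sqrt{\frac{rL}T}+\frac{128L}T+\frac{144r}m\Big(C\sqrt{\frac{rL}T}\Big)^{\frac1{2r+1}}.$$

The theorem follows because $L\le T$ and $(C\sqrt r)^{1/(2r+1)}$ is bounded by an absolute constant. ∎

### C.2 Parametric Classes

We use two standard results, under the usual measurability conventions.

- **Sign patterns** (Warren's theorem, as in Goldberg and Jerrum, 1995). Any $K\ge p$ polynomials of degree at most $g'$ in $p$ variables realize at most $(8eg'K/p)^p$ sign patterns in $\{-,0,+\}^K$.
- **Relative deviations** (Haussler, 1992). Suppose a class of $[0,1]$-valued functions has, on every $2T$ points, a sup-norm cover of radius $1/T$ and size at most $K$. Then with probability at least $1-\delta$, every member has mean at most twice its average on $T$ independent samples plus $C\log(4K/\delta)/T$.

**Proof of Corollary 1.** Fix $\varphi^*$ and the inputs of at most $2T$ tasks, and let $\psi=\varphi_\theta$. For each task, the signs of the polynomials $Z_0,\dots,Z_{2r}$ in $\theta$ determine $s$. Given $s$, Lemma 3 and polarization express every entry of $Q_\psi$ and $Q_{\varphi^*}$ as a polynomial divided by $Z_s$. All degrees are at most $2g(r+1)$.

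These entries lie in $[-1,1]$. Their roundings to multiples of $1/(m^2T)$ are therefore determined by the signs of $O(rm^4T^2)$ polynomials in total. So there are at most $(gmT)^{Cp}$ rounding patterns. Two parameters with the same pattern give quadratic forms that differ by at most $1/T$ on $[-1,1]^m$.

Step 1 conditions on the inputs, so its union bound needs only one parameter per pattern. This adds a constant to $\Delta$. The patterns also cover the functions $\min\{t(\psi),\kappa\}/\kappa$ at radius $1/T$. The relative deviation bound then gives (10) with $C\kappa L$ in place of $2\kappa L$. Step 3 is unchanged apart from constants. ∎

## Appendix D. Lower Bound

We prove Theorem 3. Let $D=2r+2$. All exponents written $O(1)$ are absolute.

### D.1 A Segment of Tasks

For $b\in\{0,1\}$, define

$$p_b(z)=\prod_{j=0}^r\big(z-(2j+b)^2\big),\qquad H(\zeta)=\prod_{j=1}^D(\zeta+j),\qquad q(\zeta^2)=\frac{H(\zeta)+H(-\zeta)}2 .$$

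The polynomials $p_0,p_1,q$ are monic of degree $r+1$. For $\omega>0$,

$$q(-\omega^2)=|H(\mathrm i\omega)|\cos\theta(\omega),\qquad\theta(\omega)=\sum_{j=1}^D\arctan(\omega/j).$$

The phase $\theta$ increases from $0$ to $(r+1)\pi$. Hence $q$ has simple roots $-\omega_0^2,\dots,-\omega_r^2$. The bounds $\theta(\omega)\le D\omega$ and $(r+1)\pi-\theta(\omega)\le D^2/\omega$ show that $1/D\le\omega_i\le D^2$.

Put $\gamma(z)=\big(1/(z+\omega_i^2)\big)_{i=0}^r$. Partial fractions give vectors $n_0,n_1\in\mathbb R^{r+1}$ with

$$p_b(z)/q(z)=1+\langle n_b,\gamma(z)\rangle .$$

We bound their entries. Comparing factors gives $|p_b(-\omega^2)|\le|H(\mathrm i\omega)|$. At a root,

$$|q'(-\omega_i^2)|=\frac{|H(\mathrm i\omega_i)|\,\theta'(\omega_i)}{2\omega_i},\qquad \theta'(\omega_i)\ge\frac1{1+\omega_i^2}.$$

So every entry of $n_b$ has magnitude at most $4D^6$.

The polynomial $p_0$ vanishes at $0$ and $4$. The polynomial $p_1$ has opposite signs there, while $q$ is positive. Choose $\lambda\in(0,1)$ with $\lambda(p_1/q)(0)+(1-\lambda)(p_1/q)(4)=0$, and set

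$$\beta(z)=\frac{\gamma(z)-\lambda\gamma(0)-(1-\lambda)\gamma(4)}{2D^2}.$$

For $z\ge0$ we then have

$$\|\beta(z)\|_\infty\le\tfrac12,\qquad\langle n_b,\beta(z)\rangle=\frac{p_b(z)}{2D^2q(z)}. \tag{11}$$

Direct evaluation gives

$$\frac{|p_1(0)|}{q(0)}=\prod_{j=0}^r\frac{2j+1}{2j+2}\ge\frac1D,\qquad\frac{|p_0(1)|}{q(1)}=\frac{2}{D^2-1}\prod_{j=0}^r\frac{2j+1}{2j+2}\ge\frac1{D^3}. \tag{12}$$

For $0\le z\le(2r+1)^2$, define a task $P_z$ on inputs $\{0,\dots,r,\star\}$ with labels $\pm1$. Input $i$ has probability $(z+\omega_i^2)/D^5$ and mean label $\beta_i(z)$. These probabilities are at least $D^{-7}$ and sum to at most one. Input $\star$ takes the remaining mass and has mean label zero.

Multiplication by $z+\omega_i^2$ clears the denominator of $\beta_i(z)$. Hence *every outcome probability of $P_z$ is affine in $z$*.

Let $J=\mathrm{Bin}(4r+2,\frac12)-(2r+1)$, and let $\nu_b$ be the law of $J^2$ given $J\equiv b\pmod2$. The finite difference identity gives $\mathbb E[(-1)^JJ^{2j}]=0$ for $0\le j\le2r$. So $\nu_0$ and $\nu_1$ share their first $2r$ moments, and

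$$\mathbb E_{z\sim\nu_0}P_z^{\otimes j}=\mathbb E_{z\sim\nu_1}P_z^{\otimes j}\qquad(j\le2r). \tag{13}$$

By (11), $\beta(z)\in n_b^\perp$ on the support of $\nu_b$. Finally, $\Pr(|J|=1)\ge\Pr(J=0)\ge1/(4r+3)$, so $\nu_0(\{0\})$ and $\nu_1(\{1\})$ are at least $1/D$.

### D.2 Two Environments

By (11) and (12), $n_0$ and $n_1$ are linearly independent. Let $v_1,\dots,v_{r-1}$ be an orthonormal basis of $n_0^\perp\cap n_1^\perp$, and let $v_0=0$. Let $V_j$ be the task with uniform inputs on $\{0,\dots,r,\star\}$ and labels $\pm1$, whose means are $v_j/2$ on $\{0,\dots,r\}$ and zero at $\star$.

To *dilute* a task at rate $\rho$, draw from it with probability $\rho$, and otherwise output a null input with label zero. Let $\mathcal Q_b$ be the equal mixture of:

1. $P_z$ with $z\sim\nu_b$, diluted at rate $\rho$;
2. $V_j$ with $j$ uniform in $\{0,\dots,r-1\}$, diluted at rate $\rho$;
3. $V_0$, diluted at rate $1/m$.

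Take a representation whose $r$ coordinates form a basis of $n_b^\perp$ on $\{0,\dots,r\}$ and vanish at $\star$ and at the null input. It satisfies (1) for $\mathcal Q_b$.

**Lemma 6 (Separation).** *Every map $\psi$ into $\mathbb R^r$ has $\mathrm{err}_{\mathcal Q_0}(\psi)+\mathrm{err}_{\mathcal Q_1}(\psi)\ge\rho D^{-O(1)}$.*

*Proof.* Some unit vector $n\in\mathbb R^{r+1}$ is orthogonal to all prediction vectors $(\langle w,\psi(i)\rangle)_{i=0}^r$. The vectors $\beta(0),\beta(1),v_1/2,\dots,v_{r-1}/2$ form a basis. Expand $n$ in it.

Taking inner products with $n_1$ and $n_0$, and using (11) and (12), bounds the first two coefficients by $D^{O(1)}$. Taking inner products with the $v_j$ then bounds the others. Since $\langle n,n\rangle=1$, some basis vector has inner product of magnitude at least $D^{-O(1)}$ with $n$.

Every head therefore misses that vector by at least $D^{-O(1)}$ in some coordinate. This remains true after clipping, because the vector's entries lie in $[-\frac12,\frac12]$. In the corresponding task, that coordinate has probability at least $\rho D^{-7}$. The task has probability at least $1/(3D)$ under one of the two environments. ∎

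For two probability vectors, write $h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. This quantity is jointly convex, subadditive over products, and at least the squared total variation distance. Let $h^2$ denote its value for the laws of one task's $m$ examples under $\mathcal Q_0$ and $\mathcal Q_1$.

**Lemma 7 (Indistinguishability).** *If $m\le2r$, then $h=0$. If $m\ge2r+1$ and $2Dm^2\rho^2\le1$, then $h^2\le(2Dm^2\rho^2)^{2r+1}$.*

*Proof.* Fix the set of non-null positions, of size $j$. On the corresponding outcomes, the two laws differ by $\frac13\rho^j(1-\rho)^{m-j}$ times the difference of the two mixtures in (13). That difference vanishes for $j\le2r$, which proves the first claim. For larger $j$, its squared Euclidean norm is at most 2.

There are $2(r+2)\le2D$ non-null input–label pairs. So the third component gives each such outcome probability at least

$$\tfrac13(2Dm)^{-j}(1-1/m)^m\ge\tfrac1{12}(2Dm)^{-j}.$$

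Using $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$ and $\binom mj\le m^j/j!$, we get

$$h^2\le\frac83\sum_{j\ge2r+1}\frac{(2Dm^2\rho^2)^j}{j!}\le(2Dm^2\rho^2)^{2r+1}.\qquad∎$$

### D.3 Proof of Theorem 3

Take $k$ disjoint copies of $\{0,\dots,r,\star\}$. Identify their points with the coordinate vectors of $\mathbb R^{k(r+2)}$, and the null input with the origin. For $\sigma\in\{0,1\}^k$, let $\varphi_\sigma$ be the linear map that agrees on copy $i$ with the representation for $\mathcal Q_{\sigma_i}$. Let $\Phi=\{\varphi_\sigma\}$.

Define the environment $\mathcal Q^\sigma$ as follows. With probability $\alpha$, choose a uniform copy $i$ and draw a task from $\mathcal Q_{\sigma_i}$ on it. Otherwise, use the task that outputs only the null example. Each task uses at most one copy, so (1) holds with $\varphi^*=\varphi_\sigma$.

Suppose $\sigma$ and $\sigma'$ differ in one coordinate. By convexity and subadditivity, their laws for the full data set are at squared Hellinger distance at most $T\alpha h^2/k$. If this is at most $1/4$, their total variation distance is at most $1/2$.

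The error under $\mathcal Q^\sigma$ is $\alpha/k$ times the sum of the errors on the $k$ copies. For copy $i$, pair the vectors $\sigma$ that differ only at $i$, and apply Lemma 6 on the overlap of their data laws, as in Assouad's method. For every learner,

$$\max_\sigma\mathbb E\,\mathrm{err}\ \ge\ \tfrac14\,\alpha\rho\,D^{-O(1)} .$$

Each of the following choices ensures $T\alpha h^2/k\le1/4$.

- For $m\ge2r+1$ and $T\ge k$, take $\alpha=1$ and $\rho=\frac1{m\sqrt{2D}}\big(\frac k{4T}\big)^{1/(4r+2)}$, using Lemma 7. This gives the first term of part 1.
- For $T\ge k$, take $\rho=1$ and $\alpha=k/(8T)$, using $h^2\le2$. This gives the second term.
- For $m\le2r$, take $\alpha=\rho=1$, using $h=0$. This gives part 2.

The larger of the first two bounds is at least half their sum, which proves part 1. ∎
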